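# Limits of Completion for Safe GRINGO Programs with Unnested Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

Harrison, Lifschitz, and Raju proved that the stable models of a tight GRINGO program are described by its completion, and suggested using a least fixed point operator for recursive definitions such as reachability. Their language has aggregates, arithmetic, and a total order on terms, so one may hope to avoid that operator by rewriting the program and relaxing tightness. We show that this is impossible for safe programs without auxiliary predicates. Even with *count*, *sum*, and arbitrary arithmetic operations, the completion of such a program cannot specify reachability in finite graphs whose vertices are symbolic constants. A Boolean Datalog query over symbolic constants can be specified in this way exactly when it is bounded. Both results remain true in the presence of auxiliary predicates defined without recursion or choice, provided that aggregates are not nested through them and arithmetic has polynomial growth. The results follow from a homomorphism preservation theorem for unnested counting on finite ordered structures, and they use no complexity-theoretic assumptions.

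## 1 Introduction

This paper is motivated by the question of which specifications can be obtained by completing a GRINGO program. Harrison, Lifschitz, and Raju (2017) define completion for a language with arithmetic and aggregates, and prove that it matches the stable model semantics for tight programs. They propose weakening the tightness condition, and handling definitions such as

$$
\begin{array}{l}
r(X)\leftarrow s(X),\\
r(Y)\leftarrow r(X)\land e(X,Y)
\end{array}\tag{1}
$$

by adding a least fixed point operator to completed definitions. Could some other program for reachability, together with a sufficiently liberal form of tightness, make that addition unnecessary?

Aggregates can indeed replace recursion sometimes. The nontight rules

$$
\begin{array}{l}
\mathit{odd}(Y)\leftarrow p(Y)\land \mathit{count}\{Z:p(Z)\land Z<Y\}=0,\\
\mathit{odd}(Y)\leftarrow \mathit{odd}(X)\land p(Y)\land \mathit{count}\{Z:p(Z)\land X<Z\land Z\le Y\}=2
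\end{array}
$$

select every second element of a finite set $p$, and so does the tight rule

$$
\mathit{odd}(Y)\leftarrow p(Y)\land \mathit{count}\{Z:p(Z)\land Z\le Y\}=N\land N \bmod 2=1 .
$$

We prove that no safe program without auxiliary predicates does the same for (1) on finite graphs over symbolic constants. Nor is there such a replacement for any Boolean Datalog query that needs recursion at all. Some auxiliary predicates can be allowed as well (Section 3).

Three lines of earlier work are relevant. First, completion has been extended to locally tight programs without aggregates (Fandinno et al. 2024). Ordered completion goes further by introducing new symbols that record a derivation order (Asuncion et al. 2015; Heuer 2025). Our results limit every approach of the first kind, even when aggregates are available.

Second, reachability cannot be expressed in first-order logic with an order (Furst et al. 1984). Without an order, it cannot be expressed even with aggregates and arithmetic (Hella et al. 2001). Libkin and Wong (2002) extend the bound for counting to preorders that are linear almost everywhere, and show that their technique does not extend to linear orders. GRINGO has both counting and a linear order, and for this combination an unrestricted lower bound would separate complexity classes (Libkin 2003). What we exploit is that its syntax does not allow one aggregate expression inside another.

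Third, Ajtai and Gurevich (1994) showed that first-order definable Datalog queries are bounded. Rossman (2008) generalized this to all first-order properties of finite structures that are preserved under homomorphisms, and later gave a proof that applies to constant-depth circuits (Rossman 2017). These results do not allow counting. Our Theorem 3 allows unnested counting, a linear order, and arbitrary numerical predicates on the counts, all at once.

Sections 2 and 3 describe the programs that we consider. The lower bounds are stated in Section 4, and the preservation theorem behind them in Section 5. Section 6 examines the hypotheses. The constructions used in the proofs are defined in Appendix A, and the proofs are in Appendix B.

## 2 Programs

We use the language of Harrison et al. (2017), with the aggregate names *count* and *sum*. Programs are finite. We assume that there are infinitely many symbolic constants. The functions denoted by operation names are arbitrary, and so is the order on precomputed terms, within the requirements of that paper.

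Recall that a ground term has a finite set of values. A ground literal or comparison is true if some choice of values makes it true. In an aggregate expression $\alpha\{\mathbf t:\mathbf C\}\prec s$, the function $\alpha$ is applied to the set of values that $\mathbf t$ takes when the local variables satisfy $\mathbf C$. The completed definition of a predicate symbol $p$ is

$$
\forall\mathbf V\Big(p(\mathbf V)\leftrightarrow\bigvee_i\exists\mathbf U_i\,F_i\Big).\tag{2}
$$

Here $\mathbf U_i$ lists the global variables of the $i$-th rule defining $p$. The formula $F_i$ says that the body of that rule is true and that $\mathbf V$ is a value of the tuple in its head; for a choice rule it also includes $p(\mathbf V)$. The *completion* consists of these definitions and the universal closures of the negated bodies of constraints.

Our definition of safety follows Calimeri et al. (2020). An occurrence of a variable is *exposed* if it is not in the scope of an operation name or of the interval symbol. A rule is *safe* if its global variables can be listed so that each of them

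- (a) has an exposed occurrence in a positive literal of the body, outside aggregate expressions, or
- (b) has an exposed occurrence on one side of a comparison $t_1=t_2$ of the body, outside aggregate expressions, whose other side contains only earlier variables, or
- (c) is the right-hand side of an aggregate expression $\alpha\{\mathbf t:\mathbf C\}=X$ in whose left-hand side all global variables are earlier,

and if, for each aggregate expression, the list can be continued by its local variables using (a) and (b) with $\mathbf C$ in place of the body. A program is safe if its rules are.

## 3 Specifications

We fix disjoint finite sets of *input* and *output* predicate symbols. Input symbols have positive arity and do not occur in the heads of the program under consideration. Its remaining predicate symbols are *auxiliary*. The completed definitions of all input and output symbols are included in the completion, even if they have no rules.

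A *database* is a finite set of atoms whose arguments are symbolic constants. A *query* is a function $q$ from databases over the input symbols to databases over the output symbols. A program $\Gamma$ *specifies* $q$ if, for every input database $A$ and every output database $B$,

> the completion of $\Gamma\cup A$ has a model whose set of output atoms is $B$ iff $B=q(A)$.

*Plain* symbols are defined recursively. Input and output symbols are plain. An auxiliary symbol is plain if the bodies of its rules contain no aggregate expressions and only plain symbols.

A safe program is *flat* if

- (i) its auxiliary symbols can be listed so that each is defined by basic rules whose bodies contain only input symbols, output symbols, and earlier auxiliary symbols;
- (ii) all predicate symbols occurring in its aggregate expressions are plain;
- (iii) either it has no auxiliary symbols, or each of its operations has *polynomial growth*: the absolute value of the result is bounded by a polynomial in the absolute values of the arguments.

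Condition (i) is the absence of private recursion in the sense of Fandinno et al. (2020). Condition (ii) prevents nesting aggregates by means of auxiliary symbols. Condition (iii) always permits addition, subtraction, multiplication, division, remainder, and absolute value.

In particular, *every safe program without auxiliary symbols is flat*. A flat program need not be tight. Its output symbols may be defined by choice rules and by recursion, including recursion through aggregates, and it may contain constraints.

## 4 Lower Bounds

*Reachability* is the query computed by program (1), with the input symbols $s/1$, $e/2$ and the output symbol $r/1$.

**Theorem 1.** *No flat program specifies reachability. In particular, no safe program without auxiliary symbols specifies it.*

Suppose that the stable models of a flat program $\Gamma$ compute reachability. Every stable model satisfies the completion (Harrison et al. 2017, Theorem 1). It follows that, for some finite graph $A$, the completion of $\Gamma\cup A$ also has a model with a wrong output. Hence no sound replacement for tightness can apply to $\Gamma\cup A$ for all $A$, whether it refines the dependency graph, deletes edges that lead to aggregates, or uses any other criterion.

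The next theorem gives an exact boundary for a class of queries. A query $q$ is *Boolean* if its only output symbol is $\mathit{goal}/0$. It is *preserved under homomorphisms* if $\mathit{goal}\in q(A)$ implies $\mathit{goal}\in q(A')$ whenever some substitution of symbolic constants for symbolic constants maps $A$ into $A'$.

A *Datalog program* is a safe program consisting of basic rules in which bodies are conjunctions of atoms and all arguments are variables. Its Boolean query is *bounded* if there is a number $j$ such that, whenever *goal* can be derived from an input database, it can be derived in $j$ rounds of rule applications.

**Theorem 2.** *A Boolean query preserved under homomorphisms is specified by a flat program iff it is computed by finitely many rules*

$$
\mathit{goal}\leftarrow A_1\land\dots\land A_j\qquad(j\ge0),\tag{3}
$$

*where $A_1,\dots,A_j$ are input atoms whose arguments are variables. In particular, the Boolean query of a Datalog program is specified by a flat program iff it is bounded.*

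For such queries, then, aggregates, arithmetic, the order, negation, and constraints together add nothing to rules (3). For instance, no flat program specifies the existence of a directed cycle, or the failure of 2-colorability. In both cases there are arbitrarily large graphs that have the property while none of their proper subgraphs does.

## 5 Counting on Ordered Structures

*Structures* are finite and nonempty, over a finite signature of relation symbols of positive arity. We write $M\to M'$ if there is a homomorphism from $M$ to $M'$. A structure with the universe $[n]=\{1,\dots,n\}$ is regarded as ordered in the usual way. Formulas may mention this order, but homomorphisms need not preserve it.

Let $k\geq 1$. The *$k$-type* of a tuple in an ordered structure is the set of first-order formulas of quantifier rank at most $k$ that it satisfies. For each length there are finitely many $k$-types. Two tuples have the same $k$-type iff Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game starting from them (Libkin 2004, Chapter 3).

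The *$k$-census* of a structure $M$ on $[n]$ at a tuple $\mathbf a\in[n]^k$ assigns to each $k$-type $\theta$ the number of tuples $\mathbf b\in[n]^k$ such that $\mathbf{ab}$ has type $\theta$. It determines the number of solutions of $\psi(\mathbf a,\mathbf y)$ whenever the rank of $\psi$ and the length of $\mathbf y$ are at most $k$. A *$k$-test at* $\mathbf a$ is any property of structures on $[n]$ that depends only on their $k$-census at $\mathbf a$.

Circuits consist of NOT gates and of AND and OR gates of unbounded fan-in. A class $Q$ of structures is *flat* if, for some $k$, membership in $Q$ for structures on $[n]$ is decided by circuits of depth at most $k$ and size $O(n^k)$ whose inputs are $k$-tests. No uniformity in $n$ is required.

For example, we can extend first-order logic with order by atomic formulas that assert an arbitrary numerical relation between terms $\mathit{count}\{\mathbf y\mid\psi(\mathbf x,\mathbf y)\}$, where each $\psi$ is a first-order formula with order. Every class defined by a sentence of this logic is flat.

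**Theorem 3.** *If a flat class $Q$ is closed under homomorphisms, then there is a finite set $Q_0\subseteq Q$ such that $M\in Q$ iff $N\to M$ for some $N\in Q_0$.*

## 6 Examples

The following examples show that neither (i) nor (iii) can be omitted from the definition of a flat program. Both include the rules

$$
\mathit{vertex}(X)\leftarrow s(X),\qquad
\mathit{vertex}(X)\leftarrow e(X,Y),\qquad
\mathit{vertex}(Y)\leftarrow e(X,Y).
$$

The first uses the familiar idea of guessing levels (Niemelä 2008):

$$
\begin{array}{l}
\{\mathit{level}(X,1..N)\}\leftarrow \mathit{vertex}(X)\land\mathit{count}\{Y:\mathit{vertex}(Y)\}=N,\\
\mathit{ok}(X,I)\leftarrow \mathit{level}(X,I)\land s(X),\\
\mathit{ok}(Y,I+1)\leftarrow \mathit{level}(X,I)\land e(X,Y),\\
r(X)\leftarrow\mathit{level}(X,I),\\
\leftarrow \mathit{level}(X,I)\land\mathit{not}\ \mathit{ok}(X,I),\\
\leftarrow s(X)\land\mathit{not}\ r(X),\\
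\leftarrow r(X)\land e(X,Y)\land\mathit{not}\ r(Y).
\end{array}
$$

In a model of the completion, every vertex with a level is reachable, by induction on the level. The last two constraints give the converse. Assigning to each reachable vertex its distance from $s$ plus one yields a model. Thus the program specifies reachability, and only the choice rule for *level* prevents it from being flat.

The second example guesses nothing. Let $\mathit{bit}(C,I)$ be the binary digit of $C$ in position $I$.

$$
\begin{array}{l}
\mathit{in}(X,C)\leftarrow \mathit{vertex}(X)\land\mathit{count}\{Y:\mathit{vertex}(Y)\}=N\land C=0..2^N-1\\
\qquad\qquad\quad{}\land\mathit{count}\{Y:\mathit{vertex}(Y)\land Y<X\}=I\land\mathit{bit}(C,I)=1,\\
\mathit{entered}(C)\leftarrow s(X)\land\mathit{in}(X,C),\\
\mathit{entered}(C)\leftarrow e(X,Y)\land\mathit{in}(Y,C)\land\mathit{not}\ \mathit{in}(X,C),\\
\mathit{cut}(X)\leftarrow\mathit{in}(X,C)\land\mathit{not}\ \mathit{entered}(C),\\
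r(X)\leftarrow\mathit{vertex}(X)\land\mathit{not}\ \mathit{cut}(X).
\end{array}
$$

Here $C$ ranges over the codes of all sets of vertices. A vertex is unreachable iff it belongs to a set that contains no source and that no edge enters. So this program also specifies reachability, and only the term $2^N$ prevents it from being flat.

It also matters that databases are built from symbolic constants. If vertices are natural numbers and $\pi$ is a pairing function, then $\mathit{sum}\{2^{\pi(X,Y)}:e(X,Y)\}$ encodes the entire relation $e$. A suitably chosen operation can then answer any question about it.

## 7 Conclusion

For flat programs over symbolic constants, no weakening of tightness can make completion adequate for reachability or for an unbounded Boolean Datalog query. Three cases are left untreated.

First, without condition (ii), nonrecursive programs can express first-order logic with counting on ordered databases, and thus uniform $\mathrm{TC}^0$ (Barrington et al. 1990). Removing that condition from Theorem 1 would therefore separate uniform $\mathrm{TC}^0$ from $\mathrm{NL}$. Second, our proof does not apply to unsafe programs. Third, we have not classified the Datalog queries with output symbols of positive arity that flat programs specify.

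## Appendix A Networks

### A.1 Substitution

An *$m$-network*, $m\ge1$, is a finite undirected graph with linearly ordered vertices, partitioned into layers $0,\dots,m$, such that edges join consecutive layers and layers $0$ and $m$ are singletons. These two vertices are *terminals*, and the others are *inner*. Formulas about a network may use its order, its edge relation, a predicate for each layer, and constants for the terminals. By $|D|$ we denote the number of vertices of $D$ plus the number of its edges.

A network is *on* if it has a path visiting layers $0,1,\dots,m$ in turn. It is *off* if its terminals lie in different connected components.

For an assignment $\xi$ of bits to the edges of $D$, the network $D_\xi$ is obtained by deleting the edges with bit 0. A circuit *decides* $D$ if it accepts $\xi$ whenever $D_\xi$ is on and rejects $\xi$ whenever $D_\xi$ is off.

Given an $m$-network $D$ and an $l$-network $G_e$ for each edge $e$, we form the $ml$-network $D[G_e]$ by replacing each edge $e$ with a copy of $G_e$. The terminals of the copy are identified with the ends of $e$, lower with lower. Its inner vertices are said to lie *over* $e$. In the order, the vertices of $D$ come first. They are followed by the vertices over the edges, edge by edge in a fixed sequence, with each group keeping its own order.

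Suppose that $G_e$ is on when $\xi_e=1$ and off when $\xi_e=0$. Then $D[G_e]$ is on if $D_\xi$ is on, and off if $D_\xi$ is off.

### A.2 Products

An *$m$-layering* of a structure $M$ consists of a reflexive symmetric relation $H$ on its universe and a function $f$ from the universe to $\{0,\dots,m\}$, such that $|f(x)-f(y)|\le1$ whenever $xHy$.

Given such a layering and an $m$-network $D$, we define a structure $M\otimes D$. Its elements are the pairs $(x,u)$ with $x$ in $M$ and $u$ in layer $f(x)$ of $D$. A tuple $((x_1,u_1),\dots,(x_j,u_j))$ belongs to a relation if

- $(x_1,\dots,x_j)$ belongs to that relation in $M$, and
- $u_i$ and $u_{i'}$ are equal or adjacent whenever $x_iHx_{i'}$.

We order the pairs by their second components, breaking ties by a fixed order on $M$. This is a variant of the blow-up used by Rossman (2017), to whom the use of small-distance connectivity in proving preservation theorems is also due.

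By $W_m$ we denote the $m$-network consisting of two disjoint paths, one through layers $0,\dots,m-1$ and the other through layers $1,\dots,m$.

## Appendix B Proofs

### B.1 Properties of Substitution and Products

**Lemma 1.** *Let $\mathbf u$, $\mathbf u'$ be tuples of equal length in $D[G_e]$ and $D[G'_e]$, where all $G_e$, $G'_e$ are $l$-networks. Assume that in each position they have either the same vertex of $D$ or vertices over the same edge. If, for every $e$, their (possibly empty) subtuples over $e$ have the same $k$-type in $G_e$ and $G'_e$, then $\mathbf u$ and $\mathbf u'$ have the same $k$-type.*

**Proof.** Duplicator answers a vertex of $D$ by the same vertex, and a vertex over $e$ according to a winning strategy for $G_e$ and $G'_e$. Since terminals are named, that strategy matches inner vertices with inner vertices and preserves adjacency to the ends of $e$. There are no other edges between different groups of vertices, and the order between groups is fixed. ∎

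**Lemma 2.** *For every $m$-layering of $M$ and all $m$-networks $D$, $D'$:*

- (a) *projection is a homomorphism from $M\otimes D$ to $M$;*
- (b) *if $D$ is on then $M\to M\otimes D$;*
- (c) *if $D$ is off then $M\otimes D\to M\otimes W_m$;*
- (d) *tuples in $M\otimes D$ and $M\otimes D'$ have the same $k$-type if their tuples of first components coincide and their tuples of second components have the same $k$-type.*

**Proof.** Part (a) is immediate. For (b), take a path $u_0,\dots,u_m$ through the layers and map $x$ to $(x,u_{f(x)})$.

For (c), map the component of the lower terminal of $D$ to the first path of $W_m$, and all other vertices to the second, preserving layers. This map preserves adjacency. Apply it to second components.

For (d), Duplicator copies first components and uses a winning strategy for $D$ and $D'$ on second components. Layers are preserved, so each answer is an element of the product. ∎

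### B.2 Networks with Equal Counts

We use the following result (Chen et al. 2016, Theorem 1). For $m\le n^{1/5}$, a circuit of depth $d$ that determines whether two given vertices of an $n$-vertex undirected graph are at distance at most $m$ has size $n^{\Omega(m^{1/d}/d)}$. The implied constant is absolute.

**Lemma 3.** *For all positive integers $d$ and $\gamma$ there are a number $m$ and a sequence of $m$-networks $D_n$ that cannot be decided by circuits of depth $d$ and size $O(|D_n|^\gamma)$.*

**Proof.** We use repeated squaring. For $a,b\in[n]$, let $P_0(a,b)$ be a single edge labeled $(a,b)$. To obtain $P_{i+1}(a,b)$, connect fresh copies of $P_i(a,z)$ and $P_i(z,b)$ in series for each $z\in[n]$, and connect the $n$ results in parallel. With any order, $D_n=P_j(1,2)$ is a $2^j$-network of size $O(n^j)$.

Given a graph on $[n]$, keep the edges whose labels are pairs of equal or adjacent vertices. By induction, what remains of $P_i(a,b)$ is on if the distance from $a$ to $b$ is at most $2^i$, and off otherwise. Circuits as in the statement would therefore determine, in depth $d$ and size $O(n^{\gamma j})$, whether the distance from 1 to 2 is at most $2^j$. This contradicts the bound $n^{\Omega(2^{j/d}/d)}$ when $j$ is a sufficiently large constant. ∎

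**Lemma 4.** *For every $k$ there are a number $l$ and $l$-networks $E_0$, $E_1$ that satisfy the same sentences of rank at most $k$, such that $E_0$ is off and $E_1$ is on.*

**Proof.** Take $l$ and the $l$-networks $D_n$ from Lemma 3 with $d=4k+3$ and $\gamma=k$. Each of the finitely many $k$-types of the empty tuple is defined by a sentence of rank at most $k$. If there were no pair as required, a disjunction of these sentences would hold in all $l$-networks that are on and fail in all that are off. Write its Boolean combinations in disjunctive normal form and expand its quantifiers over $D_n$. The result is a circuit of depth at most $4k+3$ and size $O(|D_n|^k)$ that decides $D_n$. ∎

Two $l$-networks are *$k$-twins* if, for each $j=0,\dots,k$ and each $k$-type, they have equally many $j$-tuples of inner vertices of that type. In particular, they satisfy the same sentences of rank at most $k$, and they have equally many vertices in each layer.

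The next lemma is the step that deals with counting and order together. Its proof adapts two arguments from communication complexity: the division of a sum among players (Håstad and Goldmann 1991), and the pigeonhole bound for simultaneous messages (Babai et al. 2003).

**Lemma 5.** *For every $k$ there are $k$-twins $G_0$, $G_1$ such that $G_0$ is off and $G_1$ is on.*

**Proof.** Take $E_0$, $E_1$ from Lemma 4, and let $w$ be a large integer. Let $P$ be the $(k+1)$-network consisting of $w^k$ internally disjoint paths between the terminals, indexed by $z\in[w]^k$. Denote the edges of path $z$ by $(z,0),\dots,(z,k)$. The edges $(z,i)$ with a given $i$ form *row* $i$.

For $Z\subseteq[w]^k$ and $a\in[w]^k$, form the network $G(Z,a)$ by substituting in $P$

- $E_1$ for the edge $(z,0)$ if $z\in Z$,
- $E_1$ for the edge $(z,i)$, $i\ge1$, if $z_i=a_i$,
- $E_0$ for every other edge.

Every path other than $a$ receives a copy of $E_0$. So $G(Z,a)$ is on if $a\in Z$, and off otherwise.

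A tuple of at most $k$ vertices *misses* at least one of the $k+1$ rows, in the sense that none of its entries lies over an edge of that row. For a $k$-type $\theta$ of tuples of a given length at most $k$, let $N_{i,\theta}(Z,a)$ be the number of tuples of inner vertices of $G(Z,a)$ that have type $\theta$ and whose first missed row is $i$.

Changing the networks substituted in row $i$ does not change the set of tuples whose first missed row is $i$. By Lemmas 1 and 4, it does not change their types either. Consequently $N_{0,\theta}(Z,a)$ does not depend on $Z$, and for $i\ge1$, $N_{i,\theta}(Z,a)$ does not depend on $a_i$.

Associate with $Z$ the table of the numbers $N_{i,\theta}(Z,a)$ for all $i\ge1$, all $\theta$, and all $a$. The number of types does not depend on $w$, so the table is determined by $O(w^{k-1})$ entries. Each entry is $O(w^{k^2})$. Hence there are only $2^{O(w^{k-1}\log w)}$ tables, while there are $2^{w^k}$ sets $Z$.

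For large $w$, two different sets $Z$, $Z'$ therefore have the same table. Interchanging them if necessary, choose $a\in Z\setminus Z'$. Then $N_{i,\theta}(Z,a)=N_{i,\theta}(Z',a)$ for all $\theta$ and all $i$, including $i=0$. Summing over $i$ shows that $G_1=G(Z,a)$ and $G_0=G(Z',a)$ are $k$-twins. ∎

### B.3 Proof of Theorem 3

In this section $Q$ is a flat class closed under homomorphisms.

**Lemma 6.** *There is a number $m$ such that $M\otimes W_m\in Q$ for every $M\in Q$ and every $m$-layering of $M$.*

**Proof.** Let $k$ be as in the definition of a flat class, and let $G_0$, $G_1$ be $l$-networks as in Lemma 5. Take $m_0$ and the $m_0$-networks $D_n$ from Lemma 3 with $d=k+3$ and $\gamma=k$. Put $m=m_0l$.

Assume that $M\in Q$ but $M\otimes W_m\notin Q$ for some $m$-layering. For $D=D_n$ and an assignment $\xi$ of bits to its edges, let

$$
M_\xi=M\otimes D[G_{\xi_e}].
$$

By Lemma 2(b,c), $M_\xi\in Q$ if $D_\xi$ is on, and $M_\xi\notin Q$ if $D_\xi$ is off.

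Twins have equally many vertices in each layer. So the size $N$ of $M_\xi$ does not depend on $\xi$, and $N=O(|D|)$, with a constant depending on $M$ and the twins. Identify the universe of $M_\xi$ with $[N]$ using its order. The elements whose second components lie over an edge $e$ then occupy an interval $J_e$ that does not depend on $\xi$.

We claim that the $k$-census of $M_\xi$ at $\mathbf a\in[N]^k$ does not change when we flip a bit $\xi_e$ such that $\mathbf a$ has no entries in $J_e$. Note that $\mathbf a$ denotes the same tuple of pairs before and after the flip.

For each $j\le k$, fix a type-preserving bijection between the $j$-tuples of inner vertices of $G_0$ and those of $G_1$. Given a $k$-tuple $\mathbf b$ of pairs, apply the appropriate bijection to the tuple of those second components that lie over $e$, and leave everything else unchanged. Layers are preserved, so this defines a bijection $\mathbf b\mapsto\mathbf b'$ between the $k$-tuples of the two structures. By Lemmas 1 and 2(d), $\mathbf{ab}$ and $\mathbf{ab}'$ have the same $k$-type. This proves the claim.

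It follows that the value of any $k$-test on $M_\xi$ depends on at most $k$ bits of $\xi$. It can thus be computed from $\xi$ in depth 3 and constant size. Substituting these circuits for the inputs of the circuit for $Q$ on $[N]$, we obtain circuits of depth $k+3$ and size $O(|D_n|^k)$ that decide $D_n$. This contradicts the choice of $D_n$. ∎

Fix $m$ as in Lemma 6. A *walk* in a structure is a nonempty finite sequence in which consecutive elements are equal or occur together in a tuple of some relation. Connected components are understood accordingly.

A homomorphism $h:M'\to M$ is *short* if for every walk $x_0,\dots,x_l$ in $M'$ there is a sequence $a_0,\dots,a_r$ such that

- $r<m$, $a_0=h(x_0)$, $a_r=h(x_l)$, and
- each set $\{a_{j-1},a_j\}$ is one of the sets $\{h(x_{i-1}),h(x_i)\}$.

Such a sequence is a walk in $M$ contained in the image of the given walk.

**Lemma 7.** *For every $M\in Q$ there are $M'\in Q$ and a short homomorphism from $M'$ to $M$.*

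**Proof.** Start with $M'=M$ and the identity map $h$. Process the finitely many $m$-layerings $(H,f)$ of $M$ one by one, as follows. Give $M'$ the layering in which $x$, $y$ are related iff $h(x)Hh(y)$, and whose function is $f\circ h$. Replace $M'$ by $M'\otimes W_m$, and $h$ by its composition with the projection. By Lemma 6, $M'$ remains in $Q$.

After this step, $M'$ has no walk $x_0,\dots,x_l$ such that

$$
f(h(x_0))=0,\qquad f(h(x_l))=m,\qquad h(x_{i-1})\,H\,h(x_i)\ \text{ for all } i.\tag{4}
$$

Indeed, the second components of such a walk would connect the terminals of $W_m$. Later steps preserve this property, because projections map walks to walks with the same image in $M$.

Now take any walk $x_0,\dots,x_l$ in the final structure. Let $H$ be the least reflexive symmetric relation on $M$ containing the pairs $(h(x_{i-1}),h(x_i))$. Let $f(a)$ be the minimum of $m$ and the distance from $h(x_0)$ to $a$ in $H$, which may be infinite. This is an $m$-layering, so (4) fails for it. Hence the distance from $h(x_0)$ to $h(x_l)$ in $H$ is less than $m$. ∎

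A structure has *tree-depth* at most $d$ if there is a rooted forest on its universe, with at most $d$ elements on each branch, such that elements occurring together in a tuple of a relation lie on a common branch. The following construction is modeled on the splitter game of Grohe et al. (2017).

**Lemma 8.** *If $g:M''\to M'$ and $h:M'\to M$ are short, then there is a structure $N$ of tree-depth at most $m^2+1$ such that $M''\to N\to M$.*

**Proof.** Call $\kappa(y)=h(g(y))$ the *color* of an element $y$ of $M''$. We construct a forest whose nodes are triples $(C,y,S)$, where $C$ is a connected subset of $M''$, $y\in C$, and $S$ is a set of at most $m$ colors that includes $\kappa(y)$.

For each component $C$ of $M''$, choose $y\in C$ and make $(C,y,\{\kappa(y)\})$ a root. To obtain the children of $(C,y,S)$, delete from $C$ all elements with colors in $S$. In each component $C'$ of the remainder choose an element $y'$. Since $C$ is connected and $g$ is short, there is a walk in $M'$ from $g(y)$ to $g(y')$ that has at most $m$ terms and stays in $g(C)$. Let $S'$ be its image under $h$, and make $(C',y',S')$ a child. The construction terminates because $C'\subsetneq C$.

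Consider a branch $(C_0,y_0,S_0),\dots,(C_l,y_l,S_l)$. For $i\ge1$ we have $S_i\subseteq\kappa(C_{i-1})$, and $C_{i-1}$ has no colors from $S_0,\dots,S_{i-2}$. Thus

$$
S_i\cap S_j=\emptyset\quad\text{whenever } |i-j|\ge2.\tag{5}
$$

Concatenate the walks chosen along the branch. Since $h$ is short, there is a sequence $a_0,\dots,a_r$ with $r<m$, $a_0\in S_0$, and $a_r\in S_l$, such that each pair $\{a_{j-1},a_j\}$ is contained in some set $S_{i_j}$. In the list $S_0,S_{i_1},\dots,S_{i_r},S_l$, consecutive sets intersect. By (5), $l\le r+1\le m$.

Each element $x$ of $M''$ is deleted at exactly one node $\nu(x)$, the node $(C,y,S)$ with $x\in C$ and $\kappa(x)\in S$. Let $N$ be the image of $M''$ under the map $x\mapsto(\nu(x),\kappa(x))$, with the images of the relations of $M''$ as its relations. Then $M''\to N$, and projection to colors is a homomorphism from $N$ to $M$.

Two elements occurring together in a tuple stay in the same component until one of them is deleted. Their nodes therefore lie on a common branch. Replace each node by a chain of the elements of $N$ associated with it. A root has one such element and any other node has at most $m$. The resulting forest has at most $m^2+1$ elements on each branch. ∎

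To prove Theorem 3, take any $M\in Q$. Applying Lemma 7 twice and then Lemma 8, we find $M''\in Q$ and a structure $N$ of tree-depth at most $m^2+1$ with $M''\to N\to M$. Then $N\in Q$.

Over a fixed finite signature, structures of tree-depth at most $m^2+1$ fall into finitely many classes with respect to homomorphic equivalence (Nešetřil and Ossona de Mendez 2006; Rossman 2008). Let $Q_0$ contain one representative of each of these classes that is contained in $Q$. ∎

### B.4 From Completions to Circuits

Let $\sigma$ consist of the input symbols and the output symbols of positive arity. Given distinct symbolic constants $c_1,\dots,c_n$, a $\sigma$-structure $M$ on $[n]$ determines an input database $A_M$ and an output database $B_M$, in which $c_i$ stands for $i$.

**Lemma 9.** *Let $\Gamma$ be a flat program and $B_0$ a set of output atoms of arity 0. There is a number $k$ with the following property. For each $n$ one can choose $c_1,\dots,c_n$ and a circuit of depth at most $k$ and size $O(n^k)$, with $k$-tests as inputs, that accepts $M$ iff the completion of $\Gamma\cup A_M$ has a model whose set of output atoms is $B_M\cup B_0$.*

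**Proof.** We call $c_1,\dots,c_n$ *vertices*. They will be chosen among the constants not occurring in $\Gamma$. Below, "bounded" means bounded independently of $n$.

The completed definitions of the input symbols say that the input atoms are those of $A_M$. Once the output atoms are fixed as $B_M\cup B_0$, the completed definitions of the auxiliary symbols determine their extents one after another, by (i). Let $\mathcal I$ be the resulting interpretation. We need to check whether $\mathcal I$ satisfies the completed definitions of the output symbols and the constraints.

*Step 1: Restricting variables to finite sets.* Let $T(d,K)$ be the set of precomputed terms of height at most $d$ built from vertices, *inf*, *sup*, numerals of absolute value at most $K$, and the symbolic constants of $\Gamma$, with the arities that they have in $\Gamma$. A *range* is a set $T(d,K)$ where $d$ is bounded and $K$ depends only on $n$. If all operations in $\Gamma$ have polynomial growth, we also require $K$ to be polynomial in $n$; ranges then have polynomial size.

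Ranges are closed under subterms, and the union of two ranges is contained in a range. If the variables of a term of $\Gamma$ take values in a range, then the values of the term lie in a range. The counts and sums of sets of fixed-length tuples over a range also lie in a range.

Go through the rules for the auxiliary symbols in the order given by (i), and then through the other rules. Within each rule, go through the variables in the order given by safety. In an instance whose body is true in $\mathcal I$, a variable of kind (a) is a subterm of an argument of an atom of $\mathcal I$ whose symbol is an input symbol, an output symbol, or an auxiliary symbol already treated. A variable of kind (b) is a subterm of a value of a term in earlier variables. For kind (c), the same two observations confine the local variables satisfying $\mathbf C$ to a range, and hence confine the value of the aggregate.

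This induction gives ranges $T\subseteq T'\subseteq T''$, with parameters independent of $M$ and of the choice of vertices, such that

- $T$ contains the arguments of all atoms of $\mathcal I$, and the values of the global variables and head arguments in every instance with a true body;
- if the global variables take values in $T$, then $T'$ contains all values of the local variables of an aggregate expression that satisfy its condition;
- if all variables take values in $T'$, then $T''$ contains the values of all terms of $\Gamma$.

We may thus restrict global variables, and the variables $\mathbf V$ in (2), to $T$, and local variables to $T'$.

*Step 2: Choosing the vertices.* A *pattern* is obtained from a term of $T''$ by replacing its occurrences of vertices, from left to right, with distinct placeholders. Every term of $T''$ is obtained in a unique way by filling a pattern with a tuple of vertices. For each $n$ there are finitely many patterns, and each has at most $b$ placeholders, with $b$ bounded.

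We use Ramsey's theorem, as in collapse results for database queries (Benedikt and Libkin 2000). For each $j\le2b$, color every $j$-element set of symbolic constants not occurring in $\Gamma$ as follows. List the set in increasing order, and record the outcomes of all comparisons between two patterns filled with its members. There are finitely many colors, so some infinite set of constants is homogeneous for all these $j$. Choose $c_1<\dots<c_n$ in that set. The outcome of comparing two terms of $T''$ now depends only on their patterns and on the order and equality relations among the vertices filling them.

*Step 3: Evaluating aggregates by tests.* Suppose that we fix a pattern for each variable in a term of $\Gamma$, and regard the placeholders as variables over $M$. Operations and intervals act on numerals only. Hence the values of the term form a fixed finite list of patterns filled with these variables.

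By Step 2, every comparison and every formula $Z\in t$ then becomes a quantifier-free formula about the ordered structure $M$. So does every literal with an input or output symbol, since an atom with such a symbol is false unless all its arguments are vertices. An existential quantifier over $T$ or $T'$ becomes a disjunction, over patterns, of blocks of at most $b$ quantifiers over $M$. By induction along (i), every literal with a plain symbol becomes a first-order formula of bounded rank. The lengths of these formulas may depend on $n$; only their ranks and numbers of free variables matter.

Now fix values in $T$ for the global variables of a rule, and let $\mathbf a$ list the indices of the vertices occurring in them. Its length is bounded. Consider an aggregate expression $\alpha\{\mathbf t:\mathbf C\}\prec s$ of the rule, and a tuple $\pi$ of patterns of the same length as $\mathbf t$.

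By (ii) and the preceding observations, the tuples that fill $\pi$ to give a member of the aggregated set are the solutions of a formula $\psi_\pi(\mathbf a,\mathbf y)$. Its rank and the length of $\mathbf y$ are bounded. Each member of the aggregated set arises from exactly one $\pi$ and one solution, and its weight depends only on $\pi$. Both *count* and *sum* are therefore determined by the numbers of solutions of the formulas $\psi_\pi$.

Consequently, for a sufficiently large constant $k$, the truth of the aggregate expression is a $k$-test at $\mathbf a$, padded to length $k$. The same holds for the comparisons and the literals with plain symbols in this instance of the rule.

*Step 4: Constructing the circuit.* By (iii), there are two cases.

*Case 1: All operations have polynomial growth.* Introduce a gate for each auxiliary atom with arguments in $T$, computed according to its completed definition. Expand the quantifiers over global variables and over $\mathbf V$ into conjunctions and disjunctions over $T$. Expand each literal outside aggregates into a disjunction over the values of its arguments. Input atoms, output atoms, and aggregate expressions are tests. The size is polynomial because $T$ and $T''$ have polynomial size. The depth is bounded because of (i).

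*Case 2: There are no auxiliary symbols.* Formula (2) for an output symbol $p$ is equivalent in $\mathcal I$ to the conjunction of the formulas

$$
\neg\exists\mathbf V\mathbf U_i\,(F_i\land\neg p(\mathbf V))
\qquad\text{and}\qquad
p(\mathbf c)\to\bigvee_i\exists\mathbf U_i\,(F_i)^{\mathbf V}_{\mathbf c}
$$

for all $i$ and all tuples $\mathbf c$ of vertices. A constraint is likewise the negation of a single existential block.

Each of these existential blocks is a disjunction of instances over $T$. By Step 3, each instance is a test at the tuple of vertices that it mentions. Group the instances by that tuple. A disjunction of tests at the same tuple is again a test, so each block is a disjunction of at most $n^k$ tests. The whole circuit has bounded depth and polynomial size.

In both cases it remains to increase $k$, if necessary. ∎

### B.5 Proof of Theorem 1

Assume that a flat program specifies reachability. By Lemma 9, there are circuits of bounded depth and polynomial size, with $k$-tests as inputs, that accept a structure $(s,e,r)$ on $[n]$ iff $r$ is the set of elements reachable from $s$ along $e$.

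Let $Q$ be the class of structures $(s,t,e)$, with $s$ and $t$ unary, that have an $e$-path, possibly of length 0, from an element of $s$ to an element of $t$. This class is closed under homomorphisms. Given such a structure on $[n]$, put

$$
e'=e\cup(t\times[n]),\qquad r=[n].
$$

The structure belongs to $Q$ iff $t$ is nonempty and the circuit accepts $(s,e',r)$. Indeed, if an element of $t$ is reachable along $e$, then all elements are reachable along $e'$. Conversely, an $e'$-path from $s$ to $t$ uses only edges of $e$ until it first meets $t$.

The relations $e'$ and $r$ have quantifier-free definitions in $(s,t,e)$, so a $k$-test on $(s,e',r)$ is a $k$-test on $(s,t,e)$. Nonemptiness of $t$ is a test as well. Hence $Q$ is flat.

Take $Q_0$ from Theorem 3. Consider a directed path with more elements than any member of $Q_0$, in which $s$ consists of the first element and $t$ of the last. It belongs to $Q$, so some member of $Q_0$ maps into one of its proper substructures. But no proper substructure of this path belongs to $Q$, a contradiction. ∎

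### B.6 Proof of Theorem 2

A finite set of rules (3) is a flat program, and it specifies the query that it computes.

Conversely, assume that a flat program specifies a Boolean query $q$ preserved under homomorphisms. Let $Q$ be the class of structures $M$ over the input symbols such that $\mathit{goal}\in q(A_M)$. By preservation, $Q$ does not depend on the constants used to name the elements, and it is closed under homomorphisms. By Lemma 9 with $B_0=\{\mathit{goal}\}$, it is flat.

Take $Q_0$ from Theorem 3. For each $N\in Q_0$, form the rule (3) whose body lists the atoms true in $N$, with elements replaced by distinct variables. This body is satisfied in $A_M$ iff $N\to M$. Every input database has the form $A_M$, so these rules compute $q$.

Finally, homomorphisms carry Datalog derivations to Datalog derivations. In particular, the Boolean query of a Datalog program is preserved under homomorphisms. If it is computed by finitely many rules (3), view each body as a database and choose a derivation of *goal* from it in the Datalog program. The largest number of rounds in these derivations is a bound for all inputs. If the query is bounded, then unfolding the program that many times gives finitely many rules (3) that compute it. ∎
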